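# Sexual Reproduction without Mutation: Survival and the Length of the Seasons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehta, Panageas, Piliouras, Tetali and Vazirani studied a haploid sexual population in a changing environment where no genotype can survive on its own. They showed that without mutation it dies out, provided that noise is added to the allele frequencies and rare alleles are deleted. We remove both devices and ask which environments allow sex alone to save the population. We use the same discrete replicator dynamics on product distributions, with any number of genes. Environments follow a finite irreducible Markov chain and last for independent random *seasons* of finite mean length.

The answer depends on whether season lengths are bounded. If they are not, then for almost every choice of fitness values and every initial state, one genotype takes over almost surely. If in addition every genotype declines on its own, the population dies in expected time logarithmic in its size, even under sufficiently rare mutation. If season lengths are bounded, then on a suitable number of genes there is an open set of fitness values for which every genotype declines, yet the population grows exponentially from an open set of initial states. Two genes suffice for two environments.

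## 1 Introduction

When alleles at different genes are independent, natural selection acts on their frequencies as a multiplicative weights algorithm in a coordination game [CLPV14]. Mehta et al. [MPPTV17] let the game change according to a Markov chain, and multiplied the population size by the mean fitness in each generation. They assumed that every genotype has geometric mean fitness below one. We call such fitness values *doomed*. Under further conditions, they proved that the population dies without mutation and can survive with it.

Their extinction proof relies on two additions to the dynamics: frequencies receive random kicks, and an allele that falls below a threshold is deleted. One long stay in a single environment can then end diversity for good. Under selection and recombination alone, no allele disappears in finite time, and a later season can undo the work of an earlier one. This leads to our question.

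> *For which ways of changing the environment can sex alone keep a doomed population alive?*

A *season* is a maximal stretch of time spent in one environment. In [MPPTV17] season lengths are geometric. We allow any laws with finite mean, which also covers periodic and nearly periodic environments. There are always at least two environments, and "almost every" refers to Lebesgue measure with the environment process held fixed.

**Informal Theorem 1:** Suppose that some environment has seasons of unbounded length. For any numbers of genes and alleles, almost every choice of fitness values, and every initial state, the population almost surely converges exponentially fast to one genotype. That genotype is a local maximum of geometric mean fitness among the genotypes initially present.

In this case a sexual population never has a higher long-run growth rate than its best clone. The only randomness available to the proof may be the timing of the switches between two environments, while the state space has arbitrarily large dimension.

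**Informal Theorem 2:** With unbounded seasons, for an open set of doomed fitness values of full measure, a population of size $N$ dies out in expected time $O(1+\log N)$. This remains true under sufficiently small perturbations of the frequencies, including mutation at a sufficiently small positive rate.

Both the unboundedness and the exclusion of a null set are needed.

**Informal Theorem 3:** If season lengths are bounded, then on a suitable number of genes there is an open set of doomed fitness values, and an open set of initial states, for which the population surely grows exponentially without mutation. If they are unbounded, there are still exceptional doomed fitness values for which this happens with positive probability from an open set of initial states. Two genes with two alleles suffice when there are two environments, or when the environments follow a fixed cyclic order.

The exceptional two-gene examples meet all the conditions that [MPPTV17] places on fitness matrices. So the noise-free version of their extinction theorem is false, but it is true for almost every instance.

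**Organization of the paper.** Section 2 reviews earlier work, Section 3 defines the model, and Section 4 outlines the arguments. The three theorems are stated formally and proved in Sections 5, 6 and 7. Section 8 discusses their hypotheses. The lemmas are proved in the Appendix.

## 2 Related Work

For a static environment and two genes, Mehta, Panageas and Piliouras [MPP15] proved that almost every initial state converges to a single genotype when the fitness values are distinct. Novak and Barton [NB17] showed that constant selection eliminates variation at linkage equilibrium under arbitrary epistasis. Our Lemma 5.2 is a version of these results. Their main tool, the increase of mean fitness, is lost once the environment changes.

Periodic selection can maintain haploid polymorphism at two loci. Kirzhner, Korol and Ronin [KKR95] and Novak and Barton [NB17] tie this to changes in the sign of epistasis or of linkage disequilibrium. That mechanism underlies our two-gene example. We extend it to every process with bounded seasons and show that it can rescue a doomed population. Our main contribution is the converse: in our model, unbounded seasons defeat this and every other mechanism outside a null set of fitness values. We know of no earlier result of this kind. Rabani, Schulman and Sinclair [RSS24] study diversity when fitness changes are caused by a competing species.

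In game theory, Cauvin, Legacci and Mertikopoulos [CLM25] show that noisy regularized learning brings each player close to a pure strategy infinitely often, and that its only possible limits are pure equilibria. They assume Brownian noise that is nondegenerate in every direction. Here there is no added noise, and we obtain almost sure convergence. Random switching does not always destroy diversity: Benaïm and Lobry [BL16] show that it can create coexistence in Lotka–Volterra competition.

We borrow several ideas. Long stays in one environment are used in [MPPTV17]. Combining accessibility with local attraction is standard for switched systems, as in [BL16]. Our climbing argument is a stochastic form of the improvement principle for fictitious play [MS97]. Lemma 5.4 adapts the classical renewal theorem for transient walks in the plane [PS69].

## 3 Preliminaries

**Notation:** There are $m$ genes with finite allele sets $S_1,\dots,S_m$. A *genotype* is an element $a\in\prod_k S_k$. Two genotypes are *neighbors*, written $a\sim b$, if they differ at exactly one gene. Every genotype has $d=\sum_k(|S_k|-1)$ neighbors.

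A *state* $x=(x_{k,i})$ gives a probability distribution on each $S_k$. The frequency of genotype $a$ is $x(a)=\prod_k x_{k,a_k}$. The states form a product of simplices $\Delta$ of dimension $d$, whose vertices we identify with genotypes.

### 3.1 Dynamics: Discrete Replicator Dynamics

A *landscape* $W$ assigns a positive fitness to each genotype. The mean fitness, the fitness of an allele, and the update rule are

$$
\Phi_W(x)=\sum_a x(a)W(a),\qquad W_{k,i}(x)=\frac{\partial\Phi_W}{\partial x_{k,i}},\qquad g_W(x)_{k,i}=x_{k,i}\frac{W_{k,i}(x)}{\Phi_W(x)}. \tag{1}
$$

For $m=2$ this is the noise-free dynamics of [MPPTV17]. The map $g_W$ preserves supports. Its restriction to a face of $\Delta$ is the same model with smaller allele sets.

**Theorem 3.1** (Baum and Eagon [BE67])**.** *For every $x\in\Delta$, we have $\Phi_W(g_W(x))>\Phi_W(x)$ unless $g_W(x)=x$.*

Given a reference genotype $a$, the *log coordinates* $z_b=\log(x(b)/x(a))$, for $b\sim a$, identify the interior of $\Delta$ with $\mathbb R^d$. We write $G_W$ for $g_W$ in these coordinates.

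### 3.2 Model of environment change

Let $\mathcal E$ be a finite set of at least two environments. The types of successive seasons form an irreducible Markov chain on $\mathcal E$, whose transition matrix $Q$ has zero diagonal. Given the types, the season lengths are independent. A season of type $e$ has length distributed as $\nu_e$, a law on $\{1,2,\dots\}$ with finite mean. A season starts at time $0$.

Seasons are *bounded* if every $\nu_e$ has finite support, and *unbounded* otherwise. The chains of [MPPTV17] have unbounded seasons.

Fix a tuple of landscapes $\mathbf W=(W^e)_{e\in\mathcal E}$, with corresponding maps $g_e,G_e,\Phi_e$. If $e_t$ is the environment in generation $t$, the state and the population size evolve by

$$
x^{t+1}=g_{e_t}(x^t),\qquad N^{t+1}=N^t\,\Phi_{e_t}(x^t),\qquad N^0\ge1. \tag{2}
$$

The *extinction time* is $T_{\rm ext}=\inf\{t:N^t<1\}$, and the population *survives* if it is infinite. For a word $w$ over $\mathcal E$, the maps $g_w$ and $G_w$ apply its letters in order.

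Single out an environment $1$, with $\nu_1$ unbounded if seasons are unbounded. A *year* runs from the start of one season of type $1$ to the start of the next. Years are i.i.d. random words $\omega$ with $\mathbb E|\omega|<\infty$, and the time before the first year has finite mean. A year is *possible* if it has positive probability.

The long-run fraction of time spent in $e$ is $\pi_e=\mathbb E[\text{number of letters }e\text{ in }\omega]/\mathbb E|\omega|>0$. Put

$$
L(a)=\sum_e\pi_e\log W^e(a).
$$

This is the growth rate of a population consisting of genotype $a$ alone.

**Definition 3.2.** The tuple $\mathbf W$ is *doomed* if $L(a)<0$ for all $a$. A genotype $a$ is a *peak* if $L(a)>L(b)$ for all $b\sim a$.

## 4 Overview of proofs

*Getting near a vertex.* Suppose that no sequence of years brings some state close to a vertex. Then a compact invariant set avoids all vertices. Long seasons of type $1$ carry its points towards mixed fixed points of $g_1$. The rest of the year must carry those fixed points back onto stable manifolds of mixed fixed points. Generically there are countably many such fixed points and their stable manifolds are null, so this requires a coincidence among the fitness values.

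*Climbing to a peak.* Near a vertex, the log frequencies of the rare alleles are close to random walks with drift. If the vertex is not a peak, some allele invades. A single invasion increases $L$, whereas simultaneous invasions could lead anywhere. A simultaneous invasion requires a planar walk to hit a distant bounded set, which is unlikely. Only pairs of invaders need to be separated, so two environments provide enough randomness in every dimension.

*Extinction.* Fixation gives $\log N^t$ a negative expected change over a finite horizon. By compactness, this holds uniformly over states and persists under small perturbations.

*Survival.* We build landscapes with a common mixed fixed point. Each stretches one direction and nearly annihilates the others. The stretched directions are orthogonal, so a suitable change of season nearly erases any deviation. If seasons are bounded, the deviation has no time to grow back.

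## 5 Fixation: Dynamics without Mutation under Unbounded Seasons

Throughout this section $\nu_1$ has unbounded support.

### 5.1 Getting near a vertex

The first two lemmas concern a single landscape, with $d\ge1$. Let $\chi(a')\in\{0,1\}^d$ indicate the non-reference alleles carried by genotype $a'$, and put

$$
\psi_W(z)=\log\sum_{a'}W(a')\exp\langle z,\chi(a')\rangle .
$$

Write $\psi$ for this function when $W\equiv1$.

**Lemma 5.1.** *The point $G_W(z)$ is a real-analytic function of $(z,W)$, and*

$$
DG_W(z)=\big(\nabla^2\psi(G_W(z))\big)^{-1}\,\nabla^2\psi_W(z).
$$

*This matrix has positive real eigenvalues and trace $d$.*

**Lemma 5.2.** *For almost every $W$, the map $G_W$ has countably many fixed points, and every orbit with an accumulation point in $\mathbb R^d$ converges to one of them. Moreover, the set $B_W\subset\mathbb R^d$ of points with bounded forward orbit is null.*

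A *trap* is a nonempty compact set $K\subset\Delta$ that contains no vertex and satisfies $g_\omega(K)\subset K$ for every possible year $\omega$.

**Lemma 5.3.** *For almost every $\mathbf W$ there is no trap.*

### 5.2 Climbing to a peak

In the next two lemmas, time $0$ is the start of a year. For a real or vector valued function $c$ on $\mathcal E$, put $\bar c=\sum_e\pi_ec(e)$ and $\Sigma(t)=\sum_{s<t}c(e_s)$.

**Lemma 5.4.**

*(a) Let $c$ be real valued with $\bar c\ne0$. For each $r>0$ there is $A_r<\infty$ such that, for every interval $I$ of length $r$ and every $\ell\ge0$,*

$$
\mathbb E\,\#\{t:\Sigma(t)\in I,\ t\text{ lies in a year longer than }\ell\}\le A_r\,\mathbb E\big[|\omega|\,\mathbf 1_{|\omega|>\ell}\big].
$$

*(b) Let $c$ take values in $\mathbb R^2$. Suppose that the first coordinate of $\bar c$ is nonzero and that $c(1)$ and $\bar c$ are linearly independent. Then for every bounded Borel set $B$,*

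$$
\mathbb P\big(\Sigma(t)\in y+B\text{ for some }t\big)\to0\qquad\text{as }|y|\to\infty.
$$

Given a genotype $a$ and $b\sim a$, put $c_b(e)=\log\big(W^e(a)/W^e(b)\big)$, so that $\bar c_b=L(a)-L(b)$. We require, for every $a$,

$$
\bar c_b\ne0\ \text{ for all }b\sim a,\qquad c_b(1)\,\bar c_{b'}\ne c_{b'}(1)\,\bar c_b\ \text{ for all distinct }b,b'\sim a. \tag{3}
$$

Since $|\mathcal E|\ge2$, each condition excludes the zeros of a nonzero polynomial in the log fitnesses. So (3) holds for almost every $\mathbf W$.

Define the *gaps* $h_b(x)=\log(x(a)/x(b))$ for $b\sim a$. Let $V(a,R)$ be the set of interior states whose gaps are all at least $R$.

**Lemma 5.5.** *Assume (3), and fix $a$ and $R'>0$. The following holds with probability tending to $1$ as $R\to\infty$, uniformly over $x^0\in V(a,R)$.*

*(i) If $a$ is a peak, then $x^t\to a$.*

*(ii) Otherwise, some later year starts in $V(b,R')$ for a neighbor $b$ with $L(b)>L(a)$.*

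**Theorem 5.6** [Main 1]**.** *Suppose that seasons are unbounded. For almost every $\mathbf W$ and every $x^0\in\Delta$, the trajectory (2) converges almost surely to a random vertex $a$. Moreover, almost surely,*

$$
\frac1t\log N^t\to L(a),\qquad \frac1t\log x^t(b)\to L(b)-L(a)<0\quad\text{for all }b\sim a\text{ with }x^0(b)>0 .
$$

*Proof.* There are finitely many faces, and each is an instance of the model. So it suffices to treat interior initial states with $d\ge1$. Interior states stay interior, so we may also start at the beginning of a year. Assume (3) and that there is no trap.

Let $\mathrm{Fix}$ be the event that $x^t$ converges to a peak, and put $p(a,R)=\inf_{x\in V(a,R)}\mathbb P_x(\mathrm{Fix})$. If $a$ is a peak, Lemma 5.5 gives $p(a,R)\to1$. Otherwise the lemma and the strong Markov property give, for every $R'$,

$$
\liminf_{R\to\infty}p(a,R)\ge\min_{b:\,L(b)>L(a)}p(b,R').
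$$

Induction in decreasing order of $L$ shows that $p(a,R)\to1$ for every $a$. Hence the set of vertices has a neighborhood $O$, open in $\Delta$, whose interior states all satisfy $\mathbb P_x(\mathrm{Fix})\ge1/2$.

Consider the open sets $g_w^{-1}(O)$, where $w$ ranges over finite concatenations of possible years, including the empty one. The complement of their union is compact, contains no vertex, and is mapped into itself by every possible year. It is therefore empty. By compactness, finitely many of these sets cover $\Delta$. Let $\eta>0$ be the least probability of the corresponding words. Then $\mathbb P_x(\mathrm{Fix})\ge\eta/2$ for every interior $x$.

The conditional probability of $\mathrm{Fix}$ given the first $n$ years is thus always at least $\eta/2$. By Lévy's zero–one law it converges to the indicator of $\mathrm{Fix}$. So $\mathrm{Fix}$ has probability one.

Finally, if $x^t\to a$, then $\log\Phi_{e_t}(x^t)=\log W^{e_t}(a)+o(1)$ and $h_b(x^{t+1})-h_b(x^t)=c_b(e_t)+o(1)$. Averaging over time gives the two limits. ∎

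## 6 Extinction, with or without Rare Mutation

A *$\delta$-perturbed trajectory* is a random sequence in $\Delta$ with

$$
\|x^{t+1}-g_{e_t}(x^t)\|_\infty\le\delta\quad\text{for all }t.
$$

We require that it does not anticipate the future: the years $n,n+1,\dots$ are independent of the history up to and including the state at the start of year $n$. The population size is still given by (2).

For example, mutation at rate $\tau$ in [MPPTV17] replaces $g_e(x)_{k,i}$ by $(1-|S_k|\tau)g_e(x)_{k,i}+\tau$. This is a perturbation with $\delta=\tau\max_k|S_k|$.

**Theorem 6.1** [Main 2]**.** *Suppose that seasons are unbounded. There is an open set of doomed tuples, containing almost every doomed tuple, with the following property. For each tuple in it there are $\delta>0$ and $C<\infty$ such that every $\delta$-perturbed trajectory, from any $x^0\in\Delta$ and $N^0\ge1$, satisfies*

$$
\mathbb E\,T_{\rm ext}\le C(1+\log N^0).
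$$

*Proof.* Let $\mathbf W$ be doomed and satisfy the conclusion of Theorem 5.6. It suffices to find $\delta$ and $C$ that work for all tuples near $\mathbf W$, because being doomed is an open condition.

For a state $x$ and a word $w$, let $\Gamma_\delta(x,w)$ be the supremum of the change in $\log N$ along $w$. The supremum is over tuples within $\delta$ of $\mathbf W$, initial states within $\delta$ of $x$, and errors of size at most $\delta$ in each step. By continuity, $\Gamma_\delta(x,w)\downarrow\Gamma_0(x,w)$ as $\delta\downarrow0$. For small $\delta$ we also have $|\Gamma_\delta(x,w)|\le C_0|w|$ for a constant $C_0$.

Let $w_n$ consist of $n$ independent years. By Theorem 5.6, almost surely

$$
\lim_n\Gamma_0(x,w_n)/n\le\mathbb E|\omega|\cdot\max_aL(a)<0.
$$

These ratios are uniformly integrable because $|w_n|/n$ converges in $L^1$. So $\mathbb E\,\Gamma_0(x,w_{n_x})<-1$ for some $n_x$. Dominated convergence then gives $B_x,\delta_x>0$ with

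$$
\mathbb E\max\{\Gamma_{\delta_x}(x,w_{n_x}),-B_x\}\le-1. \tag{4}
$$

Cover $\Delta$ by finitely many of the balls with center $x$ and radius $\delta_x$. Over these centers, let $\delta=\min\delta_x$, $B=\max B_x$ and $n=\max n_x$.

Now take a tuple within $\delta$ of $\mathbf W$ and a $\delta$-perturbed trajectory. Condition on the history up to the start of the first year, and let $Y$ be the value of $\log N$ then. If $Y<0$, extinction has already occurred. Otherwise divide the remaining time into stages. Each stage selects the first ball containing the current state, with center $x$ say, and lasts $n_x$ years.

Let $\xi_j$ be the larger of $-B$ and the change in $\log N$ during stage $j$. By (4), its conditional mean given the earlier stages is at most $-1$. Let $J$ be the first stage that ends with $N<1$. For every $r$,

$$
Y+\sum_{j\le \min(J,r)}\xi_j\ge-B.
$$

Taking expectations and letting $r\to\infty$ gives $\mathbb EJ\le Y+B$.

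Each stage has conditional mean length at most $n\,\mathbb E|\omega|$. The time $T$ before the first year has finite mean, and $Y\le\log N^0+C_0T$. The bound follows. ∎

The order $\log N^0$ is optimal, since the population shrinks by at most a constant factor per generation.

## 7 Survival without Mutation

Call a coloring of $\mathcal E$ *admissible* if no directed cycle of $Q$ has just one color. Giving every environment its own color is admissible. Two colors suffice if $|\mathcal E|=2$, or if the environments follow a fixed cyclic order.

We say that the population *thrives* if, for all $t$, we have $N^t\ge(3/2)^tN^0$ and every allele has frequency at least $1/4$.

**Theorem 7.1** [Main 3]**.** *Let $m\ge2$ be a power of two such that $\mathcal E$ has an admissible coloring with at most $m$ colors. Consider the dynamics (2) on $m$ genes with two alleles each.*

*(a) If seasons are bounded, there are a nonempty open set of doomed tuples and a nonempty open set of initial states for which the population thrives along every possible sequence of environments.*

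*(b) For arbitrary season laws of finite mean, there is a doomed tuple with the following property. For every $\eta>0$, the population thrives with probability at least $1-\eta$ from each state in some nonempty open set. If $m=2$, each fitness matrix can be chosen with distinct entries and with all row and column averages above $3/2$.*

*Proof.* **The landscapes.** Write genotypes as vectors in $\{\pm1\}^m$. Assign distinct rows of an $m\times m$ Hadamard matrix to the colors, and let $s_e$ be the row for the color of $e$. For small $\epsilon>0$ put

$$
W^e(a)=2\epsilon+2^m(1-\epsilon)\,\mathbf 1\{a=\pm s_e\}. \tag{5}
$$

At least two colors occur, so every genotype has fitness $2\epsilon$ in some environment. Hence $L(a)\le(\min_e\pi_e)\log(2\epsilon)+m\log2$, which is negative for small $\epsilon$.

Let $q=|\mathcal E|+1$. Let $\mu$ be the largest possible season length in case (a), and the largest mean season length in case (b). Fix $\epsilon$ so small that (5) is doomed and $\epsilon m^{q\mu}\le1/2$.

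**Their derivatives.** Take $(-1,\dots,-1)$ as the reference genotype. At the uniform state $z=0$, the mean fitness is $2$. The genotype distribution after selection is uniform with weight $\epsilon$, and uniform on $\{\pm s_e\}$ with weight $1-\epsilon$. Its marginals are uniform, so $G_e(0)=0$. The Hessians in Lemma 5.1 are covariance matrices of $\chi$, which gives

$$
J_e:=DG_e(0)=\epsilon I+(1-\epsilon)s_es_e^T .
$$

In the Euclidean operator norm, $\|J_e\|<m$. If $e$ and $f$ have different colors, then $s_e\perp s_f$, and

$$
\|J_fJ_e\|=\epsilon^2+\epsilon(1-\epsilon)m<\epsilon m.
$$

By continuity there are $r>0$ and a neighborhood $\mathcal W$ of (5), consisting of doomed tuples, such that on the ball $|z|\le2r$:

- $\|DG_e\|\le m$ and $\Phi_e>3/2$ for every $e$;
- $\|D(G_f\circ G_e)\|\le\epsilon m$ whenever $e$ and $f$ have different colors;
- all allele frequencies exceed $1/4$.

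A population that stays in this ball thrives.

**Contraction over a block.** Divide time into blocks of $q$ seasons. The types in a block contain a directed cycle, so two consecutive generations of the block have different colors.

Suppose that the maps of a tuple in $\mathcal W$ have a common fixed point $z^*$ with $|z^*|\le r$. Consider a block of $\Lambda$ generations that starts at distance $\zeta$ from $z^*$. The derivative bounds give:

$$
\text{if }m^\Lambda\zeta\le r,\text{ the state stays within }r\text{ of }z^*\text{ and ends within }\epsilon m^\Lambda\zeta\text{ of }z^*. \tag{6}
$$

**Part (a).** Apply (6) to the tuple (5), with $z^*=0$. Let $r_0=rm^{-q\mu}$. Each possible block maps the closed ball of radius $r_0$ into the ball of radius $r_0/2$, through states with $|z|\le r$. There are finitely many possible blocks. So for all tuples sufficiently close to (5), each block maps the ball of radius $r_0$ into itself, through states with $|z|\le2r$. The population thrives from every point of that ball.

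**Part (b).** Let $\Lambda_1,\Lambda_2,\dots$ be the block lengths. The law of large numbers gives $\limsup_n\frac1n\sum_{j\le n}\Lambda_j\le q\mu$ almost surely. Therefore

$$
\Xi=\sup_{n\ge1}\ \epsilon^{n-1}m^{\Lambda_1+\dots+\Lambda_n}
$$

is almost surely finite. By (6) and induction, the population thrives whenever $\Xi\,|z^0-z^*|\le r$. This event has probability tending to $1$ as $z^0\to z^*$. The argument applies to any tuple in $\mathcal W$ with a common fixed point as above, and in particular to (5).

For $m=2$, the tuple (5) is $2\pm2(1-\epsilon)a_1a_2$, with the sign given by the color. Replace it by the matrices

$$
2\pm2(1-\epsilon)u_iv_j,\qquad u=(1+\gamma,-1),\quad v=(1+2\gamma,-1).
$$

For small $\gamma>0$ this tuple lies in $\mathcal W$, each matrix has distinct entries, and all row and column averages exceed $3/2$. At the state where $u$ and $v$ have mean zero, every allele has fitness $2$ in every environment. This state is a common fixed point, and it tends to the uniform state as $\gamma\to0$. ∎

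Theorems 6.1 and 7.1(a) together answer our question.

**Corollary 7.2.** *For an environment process as in Section 3.2, the following are equivalent.*

1. *For some numbers of genes and alleles, there is a set of doomed tuples of positive measure, each of which allows survival under (2) with positive probability from some initial condition.*
2. *Seasons are bounded.*

## 8 Discussion on the Assumptions and Examples

### 8.1 On the seasons

Only the support of the season laws enters Corollary 7.2. Take a bounded process and a small closed ball of tuples from Theorem 7.1(a). Now extend each season, with a tiny probability, by a geometric number of generations. The tuples remain doomed, since $\pi$ changes little. For almost all of them, certain survival becomes certain extinction.

### 8.2 On the landscapes and initial states

Theorems 5.6 and 6.1 put no restriction on the strength of selection. The construction in Theorem 7.1 uses strong selection.

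The restriction on the initial state in Theorem 7.1(a) cannot be removed. The proof of Lemma 5.5(i) does not use unboundedness, so a doomed population that starts close enough to a peak is likely to die under any season laws.

All our results concern product distributions. When associations between genes persist across generations, even constant selection can maintain diversity [Hap26].

### 8.3 On mutation

Theorem 6.1 is consistent with the survival theorem of [MPPTV17]. That theorem requires the switching probability to be small compared with the mutation rate. Ours fixes the environment process first and then takes the mutation rate small. The constants $\delta$ and $C$ come from compactness, and we have no explicit bounds for them.

## 9 Conclusion and Open problems

In this model, sex can replace mutation on an open set of doomed landscapes, for some genome, exactly when seasons are bounded. Otherwise, for almost every choice of landscapes, the environment itself drives the population to a single genotype. Three questions remain.

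- Do two genes with many alleles suffice in Theorem 7.1(a) for every bounded process? Our construction does not cover three environments with all transitions allowed.
- How does the extinction time grow as the landscapes approach the exceptional set, or as long seasons become rare?
- Does Theorem 5.6 hold for two genes with partial recombination?

## Appendix A: Missing proofs

### A.1 Proof of Lemma 5.1

If $b$ differs from the reference genotype $a$ at gene $k$, then by (1)

$$
G_W(z)_b=z_b+\log W_{k,b_k}(x)-\log W_{k,a_k}(x). \tag{7}
$$

This is analytic. The last two terms do not depend on the coordinates of gene $k$, so every diagonal entry of $DG_W$ is $1$.

The vector $\nabla\psi(z)$ lists the frequencies of the non-reference alleles, and $\nabla\psi_W(z)$ lists them after selection. Thus $\nabla\psi(G_W(z))=\nabla\psi_W(z)$, and differentiating gives the formula.

Both Hessians are covariance matrices of $\chi$ under distributions of full support. They are positive definite, since the values of $\chi$ include $0$ and all unit vectors. A product of two positive definite matrices has positive real eigenvalues. ∎

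### A.2 Proof of Lemma 5.2

For $v\in\mathbb R^d$ let $W_v=W\exp\langle v,\chi\rangle$. Then $\psi_{W_v}(z)=\psi_W(z+v)$, so

$$
G_{W_v}(z)=G_W(z+v). \tag{8}
$$

Hence $z$ is fixed by $G_{W_v}$ exactly when $y=z+v$ solves $y-G_W(y)=v$. By Sard's theorem, for almost every $v$ the matrix $I-DG_W(y)$ is invertible at all solutions.

The set of landscapes having a fixed point with eigenvalue $1$ is $\sigma$-compact, hence measurable. In the coordinates $\log W$, the families $\{W_v\}$ are parallel affine subspaces. Fubini's theorem shows that this set is null. Take $W$ outside it.

The fixed points of $G_W$ are then isolated, hence countable. At each one, the eigenvalues are positive, differ from $1$, and have average $1$. So the fixed point is hyperbolic and has an eigenvalue above $1$. By the stable manifold theorem, the points whose forward orbits stay in a small neighborhood of it lie in a submanifold of dimension less than $d$.

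By Theorem 3.1, every accumulation point of an orbit in $\Delta$ is fixed. The distance between successive iterates therefore tends to zero, so the set of accumulation points is connected. If it contains an interior fixed point, which is isolated, the orbit converges to that point.

Every point of $B_W$ thus eventually enters one of countably many null submanifolds. By Lemma 5.1, $G_W$ is a local diffeomorphism, so preimages of null sets are null. Hence $B_W$ is null. ∎

### A.3 Proof of Lemma 5.3

Fix a nonempty word $w$ without the letter $1$ such that $1^\ell w$ is a possible year for every $\ell$ in the support of $\nu_1$. We may assume that the restriction of $W^1$ to every face of positive dimension satisfies Lemma 5.2.

Suppose that $K$ is a trap, and let $F$ be a face of least dimension that meets it. Then $\dim F\ge1$, and $K\cap F$ is a compact invariant subset of the relative interior of $F$. As there are finitely many faces, it suffices to exclude this for one face and almost every tuple. Restricting the model to that face, we may assume that $K$ lies in the interior of $\Delta$.

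Take $x\in K$. Along an unbounded sequence of $\ell$ in the support of $\nu_1$, the points $g_1^\ell(x)$ converge to some $y\in\Delta$. Since $g_w(g_1^\ell(x))\in K$, we have $g_w(y)\in K$. As $g_w$ preserves supports, $y$ is interior. By Lemma 5.2, $y$ is fixed by $g_1$ and the orbit of $x$ converges to it.

Since $x$ was arbitrary, $K\subset B_{W^1}$ in log coordinates. In particular,

$$
G_w(y)\in B_{W^1}\quad\text{for some fixed point }y\in\mathbb R^d\text{ of }G_1. \tag{9}
$$

The tuples satisfying (9) form a measurable set. Indeed, it is the union over $j$ of the projections of the closed sets defined by $G_1(y)=y$ and $\sup_t|G_1^tG_w(y)|\le j$, so it is $\sigma$-compact. We show that it is null.

Fix $W^1$ and one of its countably many fixed points $y$. The map

$$
\Theta:(W^e)_{e\ne1}\mapsto G_w(y)
$$

is analytic on a connected open set. If $W^e=\exp\langle v,\chi\rangle$ for all $e\neq1$, then (8) gives $\Theta=y+|w|v$. So $D\Theta$ has rank $d$ somewhere. A nonzero analytic minor vanishes only on a null set, so $\Theta$ is a submersion off a null set. Since $B_{W^1}$ is null, so is $\Theta^{-1}(B_{W^1})$. A countable union over $y$ and Fubini's theorem finish the proof. ∎

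### A.4 Proof of Lemma 5.4

We use the Choquet–Deny theorem [CD60]: if $X$ is a random vector in $\mathbb R^2$ and a bounded continuous function $u$ satisfies $u(y)=\mathbb Eu(y+X)$ for all $y$, then $u$ is invariant under translation by every point in the support of $X$.

Let $X$ be the sum of $c$ over one year, so that $\mathbb EX=\bar c\,\mathbb E|\omega|$. Let $Z_j$ be the sum over the first $j$ years, and put $U(B)=\sum_{j\ge0}\mathbb P(Z_j\in B)$. Write $c(\omega_{<s})$ for the sum of $c$ over the first $s$ letters of $\omega$. Each year is independent of the earlier ones, so

$$
\mathbb E\,\#\{t:\Sigma(t)\in B,\ t\text{ lies in a year longer than }\ell\}
=\mathbb E\Big[\mathbf 1_{|\omega|>\ell}\sum_{s<|\omega|}U\big(B-c(\omega_{<s})\big)\Big]. \tag{10}
$$

(a) A real random walk with nonzero mean is transient, so $A_r=U([-r,r])$ is finite. Stopping the walk when it first enters an interval $I$ of length $r$ gives $U(I)\le A_r$. Now apply (10).

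(b) The same argument for the first coordinate shows that every strip $I\times\mathbb R$ of width $r$ has $U$-measure at most $A_r$. In particular $U(y+B)$ is bounded in $y$. By (10) and dominated convergence, it suffices to show that $U(y+B)\to0$.

Let $|y_n|\to\infty$. Pass to a subsequence along which the measures $U(y_n+\cdot)$ converge vaguely to a measure $U_\infty$. We must show that $U_\infty=0$.

For continuous $\varphi$ of compact support, put $u_n(y)=\sum_j\mathbb E\varphi(Z_j-y_n+y)$. These functions are uniformly bounded. They converge pointwise to the continuous function $u(y)=\int\varphi(s+y)\,U_\infty(ds)$. Also

$$
u_n(y)=\varphi(y-y_n)+\mathbb Eu_n(y+X),
$$

so $u(y)=\mathbb Eu(y+X)$. Hence $U_\infty$ is invariant under translation by every point in the support of $X$.

The linear span of that support contains $\bar c$. It also contains $c(1)$, as one sees by comparing two possible years $1^\ell w$ and $1^{\ell'}w$. So $U_\infty$ is invariant under a lattice of rank two. If $U_\infty\ne0$, all cells of this lattice have the same positive mass. A sufficiently wide open strip contains infinitely many cells, contradicting the bound on strips. ∎

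### A.5 Proof of Lemma 5.5

**Comparison with a walk.** Write $h_b(t)=h_b(x^t)$, and put

$$
H_b(t)=h_b(0)+\sum_{s<t}c_b(e_s).
$$

The allele that distinguishes a neighbor $b'$ from $a$ has frequency at most $\exp(-h_{b'})$. The fitness $W^e_{k,i}(x)$ is an average over the alleles at genes other than $k$. It therefore differs from $W^e(i,a_{-k})$ by at most $\max W^e$ times the total frequency of the non-reference alleles at those genes.

By (7), there is a constant $C$, depending only on $\mathbf W$, such that $h_b$ and $H_b$ change by at most $C$ per generation and

$$
\big|h_b(t+1)-h_b(t)-c_b(e_t)\big|\le C\sum_{b'\ne b}\exp(-h_{b'}(t)). \tag{11}
$$

Fix $\epsilon>0$. We choose constants $\rho$, $D$ and $M$ in this order, independently of $x^0$, and then take $R>\rho$ large. Each of four steps discards an event of probability at most $\epsilon$.

**Step 1: the comparison holds until the first invasion.** Summing Lemma 5.4(a), with $\ell=0$, over unit intervals gives

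$$
\mathbb E\sum_b\sum_t\exp(-H_b(t))\,\mathbf 1\{H_b(t)>\rho\}=O(\exp(-\rho)),
$$

uniformly in $x^0$. Choose $\rho\ge R'+2$ so that the double sum is at most $1/(3C)$ with probability at least $1-\epsilon$.

Let $\theta$ be the first time that $\min_bH_b\le\rho$, possibly infinite. On the event just described,

$$
|h_b(t)-H_b(t)|\le1\quad\text{for all }b\text{ and all finite }t\le\theta. \tag{12}
$$

Indeed, if (12) holds before time $t$, then (11) bounds the error at time $t$ by $C\exp(1)/(3C)<1$.

**Step 2: only a fitter neighbor invades.** If $\bar c_b>0$, then $\inf_t\sum_{s<t}c_b(e_s)$ is almost surely finite. So for large $R$, with probability at least $1-\epsilon$, no such $H_b$ ever falls to $\rho$.

If $a$ is a peak, this gives $\theta=\infty$. All $H_b(t)$ tend to infinity, and (12) proves (i).

Suppose now that $a$ is not a peak. By (3) some drift is negative, so $\theta<\infty$ almost surely. Let $b$ be the first neighbor, in a fixed order, with $H_b(\theta)\le\rho$. Outside the discarded events $\bar c_b<0$, that is, $L(b)>L(a)$. Every neighbor $b'$, including $b$, satisfies $H_{b'}(\theta)\ge\rho-C$.

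**Step 3: the invasion takes bounded time.** Let $\sigma$ be the first start of a year after $\theta$ at which $H_b\le-\rho$.

Apply Lemma 5.4(a) to the visits of each $H_{b'}$ to $[\rho-C,\rho]$. It gives $\ell$ such that $\theta$ lies in a year longer than $\ell$ with probability at most $\epsilon/2$. Otherwise the next year starts within $\ell$ generations, with $H_b\le\rho+C\ell$.

The years from then on are independent of the past. By the law of large numbers, there is $D$ such that

$$
\mathbb P(\bar c_b<0,\ \sigma-\theta>D)\le\epsilon .
$$

**Step 4: there is only one invader.** Choose $M$ so that

$$
M-1-CD\ge\rho,\qquad CdD\exp(1+CD-M)\le1 .
$$

By (3), Lemma 5.4(b) applies to $(c_{b'},c_{b''})$ for any two distinct neighbors. So for large $R$, with probability at least $1-\epsilon$, no pair $(H_{b'}(t),H_{b''}(t))$ ever visits the square $[\rho-C,M]^2$. On this event $H_{b'}(\theta)>M$ for all $b'\ne b$.

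**Conclusion.** With probability at least $1-4\epsilon$, none of the discarded events occurs. Then for $\theta\le t\le\sigma$ and $b'\ne b$, (12) gives

$$
h_{b'}(t)\ge M-1-CD\ge\rho.
$$

By (11) and the choice of $M$, the error $|h_b-H_b|$ grows by at most $1$ between $\theta$ and $\sigma$. Hence $h_b(\sigma)\le2-\rho\le-R'$.

Now measure the gaps at time $\sigma$ from $b$. At the gene where $b$ differs from $a$, they are $-h_b$ and the numbers $h_{b'}-h_b$. At the other genes they are the numbers $h_{b'}$. All are at least $R'$, so $x^\sigma\in V(b,R')$. This proves (ii). ∎
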